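# Attention Heads Provably Specialize Once the Context Is Longer than $\sqrt d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiple-location regression, the response depends on $s$ tokens hidden at random positions in a sequence of $L$ tokens of dimension $d$. A multi-head attention layer solves this task if its heads divide the relevant tokens among themselves, but nothing in the loss assigns a token to a head. We determine the assignment that gradient flow produces in high dimension, when all softmax heads are trained jointly from random keys and zero values. The answer changes at $L\asymp\sqrt d$. For longer contexts, training computes a greedy matching between heads and relevant tokens, so $s$ heads reach the Bayes risk with probability tending to one. For shorter contexts, the heads choose independently and collide, and training reaches a second plateau with some tokens unread. Both regimes are limits of one explicit race, which also describes the critical window, the learning time and the learning curve.

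## 1 Introduction

Marion et al. (2025) introduced single-location regression as a model of how attention finds sparse information. They proved that a simplified head, with $\mathrm{erf}$ in place of softmax, learns the task by projected gradient descent. Their initialization lies on a manifold that depends on the unknown parameters, and their proof gives no rate.

They also proposed *multiple-location regression*, in which several tokens matter and several heads must cooperate. In their experiments the heads separated only partially, and they asked how heads come to attend to different signals and why this can fail. Later work treats a single relevant token (Duranthon et al., 2025; Sagitova et al., 2026; Catteau et al., 2026), relevant tokens at fixed positions (Yüksel et al., 2026), or the existence of good weights (Peng et al., 2026). We know of no training guarantee for multiple-location regression. Appendix D gives a closer comparison.

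**Contributions.** We analyze the joint training of $H$ softmax heads on this task. All relevant tokens are equally important, so only the initialization can break the symmetry. We prove that training follows an explicit race governed by $L/\sqrt d$.

- If $L\gg\sqrt d$, then $H=s$ heads specialize to distinct tokens and reach the Bayes risk.
- If $L\ll\sqrt d$, the heads choose independently. Covering all tokens in this phase takes about $s\log s$ heads.
- If $L\asymp\sqrt d$, the race gives the limiting law of the assignment.

We also obtain the learning time with its exact constant, and we extend the result to stochastic gradient descent with polynomially many samples.

**Organization.** Sections 2 and 3 define the task and the predictor. Section 4 introduces the race, and Section 5 states the main theorem. Section 6 concludes. The proofs are in the Appendix.

## 2 Multiple-location regression task

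Write $[n]=\{1,\dots,n\}$ and $\mu=\sqrt{d/2}$. Let $J(1),\dots,J(s)$ be distinct latent positions in $[L]$, with any joint law. Given these positions, the tokens are independent, with
$$
X_{J(j)}\sim\mathcal N(\mu k_j^\star,\gamma^2I_d)\quad(j\in[s]),\qquad X_\ell\sim\mathcal N(0,I_d)\quad\text{otherwise.}
$$
The response is
$$
Y=\sum_{j=1}^sX_{J(j)}^\top v_j^\star+\xi ,
$$
where $\xi$ is centered, has variance $\varepsilon^2$, and is independent of the tokens and positions. No predictor has risk below $\varepsilon^2$. We call $j\in[s]$ a *location*, and we write $\mathbb X\in\mathbb R^{L\times d}$ for the matrix of tokens.

**Assumption 1.** The unknown vectors $k_1^\star,\dots,k_s^\star,v_1^\star,\dots,v_s^\star$ are orthonormal.

## 3 A multi-head predictor to solve the task

For parameters $\vartheta=(k_h,v_h)_{h\in[H]}\in(\mathbb R^d)^{2H}$ and an inverse temperature $\lambda$, let
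$$
T(\mathbb X)=\sum_{h=1}^H\mathrm{softmax}(\lambda\mathbb Xk_h)^\top\mathbb Xv_h,\qquad \mathcal R(\vartheta)=\mathbb E\big[(Y-T(\mathbb X))^2\big].
$$
This is a multi-head attention layer with a fixed query token and a scalar readout. We train all parameters by gradient flow:
$$
\dot\vartheta=-\frac1{2\gamma^2}\nabla\mathcal R(\vartheta),\qquad k_h(0)\overset{\text{i.i.d.}}\sim\mathcal N(0,I_d/d),\qquad v_h(0)=0. \tag{1}
$$
The factor $1/(2\gamma^2)$ only fixes the unit of time. The initialization uses no information about the task.

We keep $s,H,\gamma,\varepsilon$ fixed and let $d\to\infty$. Two time scales will appear:
$$
\bar t=\frac{\sqrt\pi\,L}{\lambda\sqrt d},\qquad G=\sqrt{\frac\pi2}\,\frac L{\sqrt d}=\frac{\lambda\bar t}{\sqrt2}.
$$

**Assumption 2.** We have $G\to g\in[0,\infty]$ and, for some $c>0$,
$$
d^{-1/2+c}\le\lambda\le d^{-1/4-c},\qquad d^c/\lambda\le L\le d^{1-c}.
$$

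For example, $\lambda=d^{-0.3}$ allows $L=d^b$ for every $b\in(0.3,1)$. Both assumptions are in force throughout.

## 4 A race between heads

The initial *scores* $\chi_{hj}=\sqrt d\,k_h(0)^\top k_j^\star$ are independent standard Gaussians.

**Definition 1 (Race with parameter $g$).** Time $\sigma$ runs over $\mathbb R$. Each location $j$ has a continuous clock $\mathcal C_j$, equal to $\sigma$ until some head locks on $j$. All heads start free.

A free head $h$ *locks* on $j$ as soon as $\mathcal C_j$ reaches $-\chi_{hj}$, with ties resolved by the smallest $j$. We then set $\varphi(h)=j$ and call the locking time $\sigma_h$. A head that never locks has $\varphi(h)=0$ and $\sigma_h=\infty$.

Locked heads slow down their clock, whose speed is
$$
\mathcal C_j'(\sigma)=\exp\Big(-g\sum_{h:\varphi(h)=j}(\sigma-\sigma_h)_+\Big),\qquad\text{with }\infty\cdot0=0. \tag{2}
$$
A location is *covered* if some head locks on it. We write $Z$ for the number of uncovered locations.

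**Proposition 1.**

1. If $g=\infty$, then almost surely $\varphi$ is the greedy matching: match the pair $(h,j)$ of largest score, delete its row and column, and repeat.
2. If $g=0$, then almost surely $\varphi(h)=\arg\max_j\chi_{hj}$. The choices are therefore independent and uniform.
3. If $g<\infty$ and $s\ge2$, then $\mathbb P(Z\ge1)>0$ for every $H$.
4. If some head never locks, then $g>0$ and $Z=0$.
5. Almost surely, $\sup_{\sigma\le\sigma_h}\mathcal C_j(\sigma)<-\chi_{hj}$ whenever $j\ne\varphi(h)$.

As an example, take $s=H=2$ and label the pairs so that $\chi_{11}$ is the largest score. By (2), for $0<g<\infty$ the two heads collide exactly when
$$
\chi_{11}-\chi_{21}\le\frac{1-e^{-g(\chi_{11}-\chi_{22})}}g .
$$
The probability of this event decreases continuously from $1/2$ to $0$ as $g$ goes from $0$ to $\infty$.

## 5 Gradient descent provably follows the race

Let $A_{hj}(t)$ be the expected softmax weight that head $h$ gives to token $J(j)$ at time $t$. In this section, $o(1)$ refers to convergence in probability.

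**Theorem 2.** Let $\varphi$ and $(\sigma_h)$ be the outcome of the race with parameter $g$ and scores $\chi$. Fix $\delta\in(0,c)$ and set
$$
\Delta=\begin{cases}\lambda^2L\,d^{1/2-\delta}&\text{if $g<\infty$ and every head locks,}\\(1+G)\log d&\text{otherwise.}\end{cases}
$$
There are random times
$$
t_\star=(1+o(1))\,\bar t,\qquad t_h=t_\star+G\,(\sigma_h+o(1)),
$$
with $t_h=\infty$ if $\varphi(h)=0$, such that the following holds. Put
$$
\rho_j(t)=\exp\Big(-\sum_{h:\varphi(h)=j}(t-t_h)_+\Big).
$$
Then, uniformly over $t\in[0,t_\star+\Delta]$, the flow (1) satisfies:

1. *Risk.* $\mathcal R(\vartheta(t))=\varepsilon^2+\gamma^2\sum_{j=1}^s\rho_j(t)^2+o(1)$.
2. *Attention.* $A_{hj}(t)=o(1)$ if $j\ne\varphi(h)$, and $A_{h\varphi(h)}(t)=1-o(1)$ if $t\ge t_h+1$.
3. *Values.* $v_h(t)=o(1)$ for $t\le t_h$, and $v_h(t)=\big(\int_{t_h}^t\rho_{\varphi(h)}\big)v^\star_{\varphi(h)}+o(1)$ for $t\ge t_h$.
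4. *Keys.* $k_h(t)=k_h(0)+o(1)$.

The vector estimates are in Euclidean norm.

Let $t_{\rm end}=t_\star+(1+G)\log d$, which is $(1+o(1))\bar t$. By that time $\rho_j=o(1)$ at every covered location. Proposition 1 then gives the phase transition.

**Corollary 3.** Let $H\ge s\ge2$.

1. *Long contexts.* Suppose $L/\sqrt d\to\infty$. At time $t_{\rm end}$, each location $j$ is read by exactly one head, given by the greedy matching. This head has attention $1-o(1)$ on $J(j)$ and value $v_j^\star+o(1)$, and the remaining $H-s$ values are $o(1)$. Moreover,
$$\sup_{t\ge t_{\rm end}}\mathcal R(\vartheta(t))=\varepsilon^2+o(1).$$
2. *Critical and short contexts.* Suppose $g<\infty$. The event $Z\ge1$ has positive probability, independent of $d$. On this event, the risk equals $\varepsilon^2+\gamma^2Z+o(1)$ from $t_{\rm end}$ until at least $t_\star+\lambda^2Ld^{1/2-\delta}$.
3. *Short contexts.* If $L/\sqrt d\to0$, then $Z$ is the number of empty bins after $H$ uniform throws into $s$ bins. In particular, $\mathbb EZ=s(1-1/s)^H$, and $\mathbb P(Z=0)=s!/s^s$ when $H=s$.

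For $\lambda\ge d^{-1/3+\delta}$, the second plateau in item 2 is polynomially longer than $\bar t$.

**Where $\sqrt d$ comes from.** The following picture guides the proof. At first, each head gives weight about $1/L$ to each relevant token. The logit and the value of a pair $(h,j)$ then reinforce each other and blow up near time $\bar t$. The random keys spread these blow-up times over a window of width $G$.

Once a head has locked, it needs a time of order one to fit its value. Only then does the residual that attracts other heads disappear. If $G\gg1$, this happens before the next head arrives. If $G\ll1$, all heads have locked before any residual has changed.

**Measuring specialization.** By item 4 of Theorem 2, a fully specialized head can have a key almost orthogonal to $k_j^\star$. Low key alignment therefore does not, by itself, show that heads have failed to separate.

**Stochastic gradient descent.** Let $\vartheta_{n+1}=\vartheta_n-\frac\alpha{2\gamma^2}\nabla\widehat{\mathcal R}_n(\vartheta_n)$, where $\widehat{\mathcal R}_n$ is the empirical risk on a fresh batch. Initialize as in (1) and interpolate linearly, placing step $n$ at time $n\alpha$.

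**Corollary 4.** There is an absolute constant $C_0$ such that Theorem 2 holds for this path, with $\alpha=d^{-C_0}$ and batch size $\lceil d^{2C_0}\rceil$.

## 6 Conclusion

In multiple-location regression, the irrelevant tokens help the heads coordinate. They slow the search until each head has time to learn its value before the next one locks, and this requires $L\gg\sqrt d$.

Our analysis keeps $s$ and $H$ fixed, starts the values at zero, and does not cover $\mathrm{erf}$ heads. We have not optimized the exponents in Corollary 4. We also do not determine how, or whether, collisions are resolved after the second plateau.

# Appendix

**Organization of the Appendix.** Section A reduces Theorem 2 to four statements. Section B proves them, along with Proposition 1 and Corollary 4. Section C contains three elementary lemmas, and Section D discusses related models.

**Conventions.** We couple the initializations so that the $2sH$ standard Gaussians $\sqrt d\,k_h(0)^\top k_j^\star$ and $\sqrt d\,k_h(0)^\top v_j^\star$ do not depend on $d$. Almost surely $\|k_h(0)\|\to1$ and the almost sure statements of Proposition 1 hold. We fix such an outcome and take $d$ large. The argument is then deterministic, and the positive constants $C,c_0$ may depend on the outcome.

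Let $\Lambda=\exp((\log d)^{2/3})$. The symbol $\tilde O$ hides a fixed power of $\Lambda$, whereas $O$ and $C$ never do. For functions of the tokens, $\tilde O$ bounds hold in every fixed $L^q$ norm.

A quantity is *negligible*, written $\mathfrak n$, if it is $O(d^{-c'})$ for some $c'>0$, uniformly in time. Thus $\tilde O(\mathfrak n)=\mathfrak n$. Put $\beta=\lambda\mu$ and $N=L-s$. By Assumption 2,
$$
\frac1\beta,\quad\lambda\beta,\quad\frac1{\beta G},\quad\frac1{\bar t},\quad\frac\Delta\mu,\quad\frac\Delta N,\quad\frac\Delta{\beta^2G}\quad\text{are negligible.} \tag{3}
$$
We also have $1/\mu\le\lambda$, $N\beta\ge\mu$, $N\le2\mu^2$, $\bar t\asymp N/\beta$ and $\Delta\ge(1+G)\log d$.

**Notation.** The predictor is invariant under permutations of the tokens, so we take $J(j)=j$. The indices $i,j$ range over $[s]$, and $\ell$ ranges over $[L]$.

Let $\Pi$ be the orthogonal projection onto the span of the $v_j^\star$, and write $y^\perp=y-\Pi y$. Define
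$$
w_h=\Pi v_h,\qquad u_{hj}=\beta\,v_h^\top v_j^\star,\qquad a_{hj}=\beta\,k_h^\top k_j^\star,
$$
$$
x_{hj}=\frac{e^{a_{hj}}}N,\qquad z_h=\frac1{1+\sum_jx_{hj}},\qquad p_{hj}=x_{hj}z_h,\qquad r_j=v_j^\star-\sum_hp_{hj}w_h .
$$
If every logit is replaced by its mean, head $h$ gives weight $p_{hj}$ to token $j$ and total weight $z_h$ to the irrelevant tokens. The vector $r_j$ is the residual at location $j$. Finally, set
$$
\omega_{hj}=p_{hj}(1-p_{hj}),\qquad\Omega_h=\sum_j\omega_{hj}+\frac{z_h}N,\qquad\Omega=\sum_h\Omega_h,\qquad\kappa=\beta\sum_{h,j}\omega_{hj}\|r_j\|,
$$
$$
m=-\mathbb E[T(\mathbb X)],\qquad\zeta^2=\sum_h\big(\|\Pi k_h\|^2+\|v_h^\perp\|^2\big),\qquad\Xi=1+\mu^2\zeta^2 .
$$
The set $\{\zeta=0\}$ plays the role of the invariant manifold of Marion et al. (2025). The initialization is off this set, with $\Xi(0)=O(1)$.

## A Outline of the proof of Theorem 2

**Step 1: Reduced dynamics.** A parameter is *admissible* if, for all $h$,
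$$
\|k_h\|\le2,\qquad\|v_h\|\le2,\qquad\Xi\le\Lambda,\qquad\beta^2z_h\|w_h\|^2\le\Lambda .
$$
The path is admissible on $[0,t]$ if each of its points is admissible and $\mu^2\int_0^tm^2\le\Lambda$.

**Lemma 5.** At an admissible parameter, the flow satisfies
$$
\dot w_h=\sum_jp_{hj}r_j-\frac{z_h}{\gamma^2N}\sum_{h'}z_{h'}w_{h'}+\tilde O\Big(\lambda^2\Omega+\frac{\lambda|m|}\mu\Big), \tag{4}
$$
$$
\frac{\dot a_{hj}}{\beta^2}=p_{hj}\Big(r_j-\sum_ip_{hi}r_i\Big)^\top w_h+\tilde O\Big(\Omega_h\Big(\frac{\|w_h\|}\mu+\lambda^2+|m|\Big)+\frac{|m|}{\mu^2}\Big), \tag{5}
$$
$$
\dot\Xi+\frac{\mu^2m^2}{\gamma^2}\le C\kappa\,\Xi+\tilde O\Big(\lambda\beta\Omega+\frac1N\Big). \tag{6}
$$
The component of $\dot k_h$ orthogonal to all the $k_j^\star$ is $\tilde O(\lambda(\Omega+|m|))$. Moreover,
$$
\mathcal R=\varepsilon^2+m^2+\gamma^2\sum_j\|r_j\|^2+\mathfrak n . \tag{7}
$$

Inequality (6) allows the distance to the manifold to grow at rate $C\kappa$. We will show that $\int\kappa=O(\sqrt{\log d})$, so that the total growth is subpolynomial.

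**Lemma 6.** Suppose the path is admissible on $[0,t]$, with $t\le2\bar t+\Delta$. Suppose also that, on this interval,
$$
a_{hj}=O(\log d),\qquad\int\kappa=O(\sqrt{\log d}),\qquad\int\Omega=\tilde O\Big(\frac1\beta+\frac\Delta{\beta^2}\Big).
$$
Then $\Xi$ and $\mu^2\int m^2$ are $o(\Lambda)$ on this interval, and $k_h=k_h(0)+\mathfrak n$.

**Step 2: The plateau.** Let $\Psi(u)=\int_u^\infty e^{-y^2/2}dy$, and let $M(u)=e^{u^2/2}\Psi(u)$ be the Mills ratio. Define
$$
\tau_{hj}=\frac{M(u_{hj})}{\beta x_{hj}} .
$$
This is the time left before blow-up in the decoupled system $\dot u=\beta x$, $\dot a=\beta xu$.

**Proposition 7.** There is a time $t_0=(1+o(1))\bar t$ such that the path is admissible on $[0,t_0]$ and satisfies there
$$
x_{hj}=O\Big(\frac1{\beta G}\Big),\qquad u_{hj}=O(\sqrt{\log d}),\qquad a_{hj}-\frac{u_{hj}^2}2=\mathfrak n,
$$
together with $\int\kappa=O(\sqrt{\log d})$ and $\int\Omega=\tilde O(1/\beta)$. With $t_\star=t_0+G(1+\max_{h,j}\chi_{hj})$, we have
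$$
\tau_{hj}(t_0)=t_\star-t_0-G\chi_{hj}+o(G). \tag{8}
$$

**Step 3: The race.** Let $t_h$ be the first time in $[t_0,t_\star+\Delta]$ at which $\max_jx_{hj}=1$, with $t_h=\infty$ if there is none. Define $\rho_j$ from these times as in Theorem 2.

**Proposition 8.** The hypotheses of Lemma 6 hold on $[0,t_\star+\Delta]$. We have $(t_h-t_\star)/G\to\sigma_h$, and $t_h=\infty$ if $\varphi(h)=0$. Throughout the interval:

- $r_j=\rho_jv_j^\star+\mathfrak n$;
- $p_{hj}=\mathfrak n$ if $j\neq\varphi(h)$, and $p_{h\varphi(h)}=1-O(\beta^{-2})$ after time $t_h+1$;
- $w_h=\mathfrak n$ before $t_h$, and $w_h(t)=\big(\int_{t_h}^t\rho_{\varphi(h)}\big)v^\star_{\varphi(h)}+\mathfrak n$ afterwards.

**Step 4: Conclusion.** We have $v_h=w_h+\mathfrak n$ by admissibility and $A_{hj}=p_{hj}+\mathfrak n$ by Lemma 10. Proposition 8 and Lemma 6 therefore give items 2–4 of Theorem 2.

Equation (7) gives the lower bound in item 1. For the upper bound, choose $t'\in[(t-1/\mu)_+,t]$ with $m(t')^2\le\Lambda/\mu$. This is possible because $m(0)=0$ and $\int m^2\le\Lambda/\mu^2$. The risk is nonincreasing and $\rho_j$ is $H$-Lipschitz, so (7) at time $t'$ gives the upper bound at time $t$. This proves Theorem 2.

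## B Proofs of the main results

### B.1 Proof of Proposition 1

The scores are almost surely distinct. If $g=\infty$, a clock stops at its first lock, so no other head can lock on that location. The other clocks still equal $\sigma$, which gives item 1. If $g=0$, all clocks equal $\sigma$ forever, which gives item 2.

For item 3, consider the event that $0<\chi_{h1}<e^{-gH}$ and $\chi_{hj}<-1$ for all $h$ and all $j\ge2$. During the unit of time after the first lock, $\mathcal C_1$ has speed at least $e^{-gH}$. It therefore passes $0$ before time $1$, and all heads lock on location $1$.

If some head never locks, then all clocks are bounded above. This gives item 4.

For item 5, run the race with the pair $(h,j)$ forbidden. In this modified race, $\sup_{\sigma\le\sigma_h}\mathcal C_j(\sigma)$ does not depend on $\chi_{hj}$, so it almost surely differs from $-\chi_{hj}$. On the event $\varphi(h)\neq j$, the two races coincide and the supremum is at most $-\chi_{hj}$. ∎

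### B.2 Proof of Lemma 5

Let $U_\ell=X_\ell-\mathbb EX_\ell\sim\mathcal N(0,\gamma_\ell^2I_d)$, where $\gamma_\ell=\gamma$ for $\ell\le s$ and $\gamma_\ell=1$ otherwise. For $\ell>s$, set $v_\ell^\star=0$ and $p_{h\ell}=z_h/N$, and define $\omega_{h\ell}$ and $r_\ell$ by the same formulas as before. Put $\omega_\ell=\sum_h\omega_{h\ell}$. Let $\iota_\ell=1$ for $\ell\le s$ and $\iota_\ell=1/N$ otherwise. Then
$$
p_{h\ell},\ \omega_\ell,\ \|r_\ell\|=O(\iota_\ell),\qquad\sum_\ell\iota_\ell\,\omega_{h\ell}\le\Omega_h .
$$
For $\ell>s$, admissibility gives
$$
r_\ell=-\frac1N\sum_hz_hw_h=\tilde O\Big(\frac1{N\beta}\Big). \tag{9}
$$

Let $P_{h\ell}=\mathrm{softmax}(\lambda\mathbb Xk_h)_\ell$. For $y\in\mathbb R^L$, the derivative of $P_{h\ell}$ when the logits move in direction $y$ is
$$
S_{h\ell}[y]=\sum_{\ell'\ne\ell}P_{h\ell}P_{h\ell'}(y_\ell-y_{\ell'}).
$$
The gradient of $Y-\xi-T$ with respect to token $\ell$ is
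$$
\Gamma_\ell=v_\ell^\star-\sum_h\big(P_{h\ell}v_h+\lambda S_{h\ell}[\mathbb Xv_h]\,k_h\big).
$$
With the bilinear form of Lemma 9,
$$
\mathcal R=\varepsilon^2+m^2+\sum_\ell\gamma_\ell^2\langle\Gamma_\ell,\Gamma_\ell\rangle. \tag{10}
$$
Hence, if $D$ denotes differentiation in a direction $\vartheta'$ of parameter space,
$$
\gamma^2\,\dot\vartheta^\top\vartheta'=-m\,Dm-\sum_\ell\gamma_\ell^2\langle\Gamma_\ell,D\Gamma_\ell\rangle. \tag{11}
$$
Gaussian integration by parts gives
$$
m=-\sum_h\Big(\sum_j\mu\,v_h^\top k_j^\star\,\mathbb EP_{hj}+\lambda\,k_h^\top v_h\sum_\ell\gamma_\ell^2\,\mathbb E[P_{h\ell}(1-P_{h\ell})]\Big). \tag{12}
$$

By admissibility, $\Pi k_h$, $v_h^\perp$ and $k_h^\top v_h$ are $\tilde O(1/\mu)$. In particular $\|\mathbb Xv_h\|_\infty=\tilde O(1)$. Lemma 10 then yields
$$
\begin{aligned}
&\Pi\Gamma_\ell=r_\ell+\tilde O(\lambda\omega_\ell),&&\mathbb E\,\Pi\Gamma_\ell=r_\ell+\tilde O(\lambda^2\omega_\ell),\\
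&\Gamma_\ell^\perp=\tilde O(\lambda\iota_\ell),&&k_h^\top\Gamma_\ell=\tilde O(\lambda\iota_\ell).
\end{aligned} \tag{13}
$$
Together with (10), this proves (7). We now apply (11) in four directions, each time using (13) and Lemmas 9 and 10.

**Values.** Move $v_h$ along a unit vector $\nu$ with $\Pi\nu=\nu$. Then $Dm=\tilde O(\lambda/\mu)$ and $-D\Gamma_\ell=P_{h\ell}\nu+\tilde O(\lambda\omega_{h\ell})k_h$. Therefore
$$
-\langle\Gamma_\ell,D\Gamma_\ell\rangle=p_{h\ell}\,r_\ell^\top\nu+\tilde O(\lambda^2\iota_\ell\omega_\ell).
$$
Summing over $\ell$ gives (4).

**Logits.** Move $k_h$ along $k_j^\star/\beta$, so that $\dot\vartheta^\top\vartheta'=\dot a_{hj}/\beta^2$. The logits move in direction $y=e_j+\tilde O(1/\mu)$, where $e_j$ is the $j$th basis vector of $\mathbb R^L$ and the error is in sup norm.

Since $\sum_\ell|S_{h\ell}[e_j]|=2P_{hj}(1-P_{hj})$, equation (12) gives $Dm=\tilde O(\Omega_h+\mu^{-2})$. Also,
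$$
-D\Gamma_\ell=S_{h\ell}[y]\,v_h+\tilde O(\lambda\omega_{h\ell})\,k_h+\tilde O(\omega_{h\ell}/\mu)\,k_j^\star .
$$
Therefore
$$
-\langle\Gamma_\ell,D\Gamma_\ell\rangle=p_{h\ell}(\mathbf 1_{\ell=j}-p_{hj})\,r_\ell^\top w_h+\tilde O\big(\iota_\ell\omega_{h\ell}(\lambda^2+\|w_h\|/\mu)\big).
$$
By (9), the main terms with $\ell>s$ sum to $\tilde O(\Omega_h\|w_h\|/(N\beta))$. Since $N\beta\ge\mu$, we obtain (5).

**Other key directions.** Move $k_h$ along a unit vector orthogonal to all the $k_j^\star$. The logits move by $\tilde O(\lambda)$, so $Dm=\tilde O(\lambda)$ and $D\Gamma_\ell=\tilde O(\lambda\omega_{h\ell})$. This gives the bound on $\dot k_h$.

**Distance to the manifold.** Take $\vartheta'=(\Pi k_h,v_h^\perp)_{h\in[H]}$, so that $\dot\vartheta^\top\vartheta'=\dot\Xi/(2\mu^2)$. The logits of head $h$ move in direction $y_h=\lambda\mathbb X\Pi k_h$, which is centered and $\tilde O(\lambda/\mu)$.

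The quantities $v_h^\top k_j^\star$ and $k_h^\top v_h$ equal their own derivatives in this direction. So (12) gives $Dm=m+\tilde O(\lambda\Omega/\mu+\lambda^2/\mu^2)$, and hence
$$
-\mu^2m\,Dm\le-\tfrac12\mu^2m^2+\tilde O(\lambda\beta\Omega+1/N). \tag{14}
$$

For the component of $\Gamma_\ell$ in the range of $\Pi$, we have
$$
-D\Pi\Gamma_\ell=\sum_h\Big(S_{h\ell}[y_h]\,w_h+\lambda S_{h\ell}[\mathbb X(v_h+v_h^\perp)]\,\Pi k_h\Big)+\tilde O(\lambda^2\omega_\ell/\mu).
$$
Both terms in the sum are $\tilde O(\lambda\omega_{h\ell}/\mu)$. The first becomes centered when $P$ is replaced by $p$, so its mean is $\tilde O(\lambda^2\omega_{h\ell}/\mu)$.

In the second term, each entry of $\mathbb X(v_h+v_h^\perp)$ has $L^2$ norm at most $C(1+\mu\zeta)$. By Lemma 10, $P_{h\ell}P_{h\ell'}$ has $L^2$ norm at most $Cp_{h\ell}p_{h\ell'}$. Applying Cauchy–Schwarz to each summand of $S_{h\ell}$ bounds the mean of this term by $C\lambda\zeta(1+\mu\zeta)\omega_{h\ell}$, with no logarithmic factor. Hence
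$$
\mu^2\,|\langle\Pi\Gamma_\ell,D\Pi\Gamma_\ell\rangle|\le C\beta\,\omega_\ell\|r_\ell\|\,\Xi+\tilde O(\lambda\beta\,\iota_\ell\omega_\ell). \tag{15}
$$
The first term sums to $C\kappa\Xi$ over $\ell\le s$. By (9), it sums to $\tilde O(1/N)$ over $\ell>s$.

For the orthogonal component, let $P^\circ$ and $S^\circ$ be computed with $k_h^\perp$ in place of $k_h$. Put
$$
B_\ell=\sum_h\big(P^\circ_{h\ell}v_h^\perp+\lambda S^\circ_{h\ell}[\mathbb Xv_h^\perp]\,k_h^\perp\big),\qquad B'_\ell=\lambda\sum_hS^\circ_{h\ell}[\mathbb Xw_h]\,k_h^\perp .
$$
Both are $\tilde O(\iota_\ell)$. Up to errors $\tilde O(\lambda^2\omega_\ell/\mu)$, we have $\Gamma_\ell^\perp=-B_\ell-B'_\ell$ and $D\Gamma_\ell^\perp=-B_\ell$.

Applying the reflection $I_d-2\Pi$ to every token preserves the law of $\mathbb X$. It fixes $B_\ell$ and changes the sign of $B'_\ell$, so $\langle B'_\ell,B_\ell\rangle=0$. Since $\langle B_\ell,B_\ell\rangle\ge0$, we get
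$$
-\mu^2\langle\Gamma_\ell^\perp,D\Gamma_\ell^\perp\rangle\le\tilde O(\lambda\beta\,\iota_\ell\omega_\ell). \tag{16}
$$
Inserting (14)–(16) into (11) proves (6). ∎

### B.3 Proof of Lemma 6

By (3), both $\lambda\beta\int\Omega=\tilde O(\lambda+\Delta/\mu)$ and $t/N$ are negligible. Grönwall's inequality applied to (6) therefore bounds $\Xi$ and $\mu^2\int m^2$ by $\exp(O(\sqrt{\log d}))$, which is $o(\Lambda)$.

The coordinate of $k_h$ along $k_j^\star$ is $a_{hj}/\beta=\mathfrak n$. The remaining component moves by $\tilde O\big(\lambda\int(\Omega+|m|)\big)$. This is negligible, because $\int|m|\le\sqrt{t\Lambda}/\mu=\mathfrak n$. ∎

### B.4 Proof of Proposition 7

Put $F_{hj}=a_{hj}-u_{hj}^2/2$ and $\underline\tau=\min_{h,j}\tau_{hj}$. Write $\operatorname{osc}$ for the maximum minus the minimum over all pairs $(h,j)$. By definition,
$$
\Psi(u_{hj})=e^{F_{hj}}\beta\tau_{hj}/N. \tag{17}
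$$
At time $0$ we have $u_{hj}=0$ and $F_{hj}=\lambda\chi_{hj}/\sqrt2$, so
$$
\tau_{hj}(0)=\sqrt{\pi/2}\,N/\beta-G\chi_{hj}+o(G). \tag{18}
$$
Consider an interval $[0,t]$, with $t\le2\bar t$, on which the path is admissible and
$$
\underline\tau\ge G,\quad u_{hj}\ge-1,\quad|F_{hj}|\le1,\quad\operatorname{osc}\tau\le\Lambda G,\quad\operatorname{osc}F\le\Lambda G/\underline\tau. \tag{19}
$$
All these conditions are strict at time $0$. We show that only $\underline\tau\ge G$ can become an equality.

**Equations.** By (17), $\Psi(u_{hj})\ge c_0\lambda$, so $u_{hj}=O(\sqrt{\log d})$. By Lemma 11, every $x_{hj}$ is at most $C/(\beta\underline\tau)$, and is within a factor $\tilde O(1)$ of $1/(\beta\underline\tau)$. Since $a_{hj}\ge-1$, we also have $x_{hj}\ge1/(eN)$ and $\underline\tau=O(N/\beta)$.

It follows that $\Omega=\tilde O(x_{hj})$ and $r_j=v_j^\star+\tilde O(x_{hj}/\beta)$. Set
$$
\bar u_j=\gamma^{-2}\sum_hu_{hj},\qquad\mathfrak e=\frac1\mu+\beta\lambda^2+\frac1{\beta\underline\tau}+\beta|m| .
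$$
Using $N\le2\mu^2$ for the terms in $|m|$, equations (4) and (5) become
$$
\dot u_{hj}=\beta x_{hj}(1+\tilde O(\mathfrak e))-\bar u_j/N,\qquad\dot a_{hj}=\beta x_{hj}(u_{hj}+\tilde O(\mathfrak e)). \tag{20}
$$
Since $M'(u)=uM(u)-1$, this gives
$$
\dot\tau_{hj}=-1-\frac{M'(u_{hj})e^{-a_{hj}}\bar u_j}\beta+\tilde O(\mathfrak e),\qquad\dot F_{hj}=\frac{u_{hj}\bar u_j}N+\tilde O\Big(\frac{\mathfrak e}{\underline\tau}\Big). \tag{21}
$$

**The error $\mathfrak e$.** By Cauchy–Schwarz, $\int\beta|m|=\tilde O(\lambda\sqrt{\bar t})=G\mathfrak n$. The other corrections to $\dot\tau_{hj}=-1$ are pointwise negligible. So, for $t'\le t$,
$$
\underline\tau(t')=\underline\tau(t)+(1+\mathfrak n)(t-t')+G\mathfrak n\ \ge\ \tfrac12\big(\underline\tau(t)+t-t'\big). \tag{22}
$$
Consequently $\int_0^t1/\underline\tau=O(\log d)$. Since $1/\mu+\beta\lambda^2=\lambda\mathfrak n$ and $1/\beta=G\mathfrak n$, we get
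$$
\int_0^t\mathfrak e=G\mathfrak n,\qquad\int_0^t\frac{\mathfrak e}{\underline\tau}=\frac{G\mathfrak n}{\underline\tau(t)}. \tag{23}
$$

**The terms in $\bar u_j$.** These terms may shift the $\tau_{hj}$ by much more than $G$. We show that they shift all pairs by almost the same amount.

The derivative $(\log\Psi)'=-1/M$ is bounded away from zero on $[-1,\infty)$. So (17) and (19) show that $\operatorname{osc}u$, and hence $\operatorname{osc}a$, is $\tilde O(G/\underline\tau)$.

The two terms containing $\bar u_j$ in (21) thus have oscillations $\tilde O(G/(\beta\underline\tau))$ and $\tilde O(G/(N\underline\tau))$. Their integrals are $G\mathfrak n$ and $\tilde O(G/N)=G\mathfrak n/\underline\tau(t)$. With (18) and (23), we obtain
$$
\tau_{hj}-\tau_{h'j'}=-G(\chi_{hj}-\chi_{h'j'})+o(G),\qquad\operatorname{osc}F=O(G/\underline\tau). \tag{24}
$$
For the second bound we used $\operatorname{osc}F(0)=O(\lambda)=O(G/\underline\tau(t))$.

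**Closing the argument.** Integrating (21) gives $F_{hj}=\mathfrak n$ and $\tau_{hj}\le(1+o(1))\bar t$. By (17), this implies $u_{hj}\ge-o(1)$. By (22), $t\le(1+o(1))\bar t$.

Integrating (20) gives $\int\beta x_{hj}=u_{hj}(t)+\mathfrak n=O(\sqrt{\log d})$. This yields the stated bounds on $\int\kappa$ and $\int\Omega$. Lemma 6 and the bound $\beta\|w_h\|=O(\sqrt{\log d})$ now show that the admissibility conditions are strict.

By continuity, the largest such interval ends at a time $t_0$ with $\underline\tau(t_0)=G$. Then (22) gives $t_0=(1+o(1))\bar t$, and (24) gives (8). ∎

### B.5 Proof of Proposition 8

On $[0,t_0]$ the claims follow from Proposition 7. Call head $h$ *free* on $[t_0,t_h]$ and *locked* afterwards. Put
$$
\theta_h(t')=\min(t'-t_h,1),\qquad\eta=\Lambda/(\beta G)=\mathfrak n .
$$
Let $t\le t_\star+\Delta$ be maximal such that the following conditions hold on $[t_0,t]$.

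- **(H1)** The path is admissible on $[0,t]$, and $\int\kappa\le\Lambda$.
- **(H2)** If $j\ne\varphi(h)$, then $x_{hj}\le\eta$ and $|u_{hj}|\le\Lambda$.
- **(H3)** The free period of each head lasts at most $\Lambda G$. On this period, $\tau_{hj}\le\Lambda G$ for all $j$, and $\int\Omega_h\le\Lambda/\beta$.
- **(H4)** A locked head satisfies $x_{h\varphi(h)}\ge1/2$ and $z_h\le\Lambda(1+\beta\theta_h)^{-2}$.

By (H2), head $h$ can lock only on $\varphi(h)$. Until the end of the proof, we set $t_h=\infty$ for heads that have not locked by time $t$. The conditions are strict at $t_0$. We show that they are strict up to $t$, which forces $t=t_\star+\Delta$.

Write $\mathfrak r$ for any function of time whose $L^1$ norm on the interval under consideration is negligible.

**(a) Consequences of the conditions.** By (H2), $\Omega_h\le Cz_h$, and $p_{hj}\le\eta z_h$ for $j\neq\varphi(h)$. By (H4) and (3), the integral of $z_h$ over the locked period is $\tilde O(1/\beta+\Delta/\beta^2)=G\mathfrak n$. With (H3), it follows that
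$$
\int z_h=\tilde O(G),\qquad\int\Omega=\tilde O\Big(\frac1\beta+\frac\Delta{\beta^2}\Big). \tag{25}
$$
It also follows that, for $j\neq\varphi(h)$,
$$
p_{hj}=\mathfrak r\ \text{ on }[t_0,t],\qquad\beta p_{hj}=\mathfrak r\ \text{ on the locked period of }h. \tag{26}
$$

For $i\ne j$ we have $\beta r_j^\top v_i^\star=-\sum_hp_{hj}u_{hi}=\tilde O(1)$. Indeed, either $i\ne\varphi(h)$ and (H2) applies, or $j\neq\varphi(h)$ and $p_{hj}|u_{hi}|\le\beta z_h\|w_h\|\le\sqrt\Lambda$. Using (H2) again,
$$
\beta\,r_i^\top w_h=\tilde O(1)\qquad\text{for }i\ne\varphi(h). \tag{27}
$$

The functions $\lambda\beta\Omega$, $z_h/N$ and $|m|$ are of type $\mathfrak r$. So is $\beta^2\Omega|m|$, since it is at most $\lambda\beta(\Omega^2+\mu^2m^2)$. Equations (4) and (5) therefore reduce to
$$
\beta\dot w_h=\beta\sum_jp_{hj}r_j+\mathfrak r,\qquad\dot a_{hj}=\beta^2p_{hj}\Big(r_j-\sum_ip_{hi}r_i\Big)^\top w_h+\mathfrak r. \tag{28}
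$$

**(b) Residuals.** We have $\dot r_j=-\sum_h(p_{hj}\dot w_h+\dot p_{hj}w_h)$. By (28), $|\dot a_{hi}|\le\beta\|w_h\|\kappa+\mathfrak r$. Also $|\dot p_{hj}|\le Cz_h\max_i|\dot a_{hi}|$. Thus, by (H1),
$$
|\dot p_{hj}|\,\|w_h\|\le C\Lambda\kappa/\beta+\mathfrak r=\mathfrak r .
$$
It remains to examine $\sum_{h,i}p_{hj}p_{hi}r_i$. By (26), a term is of type $\mathfrak r$ unless $i=j=\varphi(h)$. In that case there are two possibilities.

- If $h$ is free, then $p_{hj}\le2\Omega_h=\mathfrak r$.
- If $h$ is locked, then $p_{hj}\ge1/4$, so $(1-p_{hj}^2)\|r_j\|\le C\kappa/\beta=\mathfrak r$.

Hence $\dot r_j=-n_jr_j+\mathfrak r$, where $n_j$ is the number of heads currently locked on $j$. Variation of constants gives
$$
r_j=\rho_jv_j^\star+\mathfrak n. \tag{29}
$$
After the first lock on $j$ we have $n_j\ge1$, so from then on the error in (29) is also of type $\mathfrak r$.

**(c) Free heads.** While $h$ is free, $z_h\ge1/(s+1)$, and so $u_{hj}=\tilde O(1)$. Also $\int\beta x_{hj}=\tilde O(1)$ by (H3). For $i\ne j$, at least one of $x_{hi},x_{hj}$ is at most $\eta$, so $\beta x_{hi}x_{hj}=\mathfrak r$.

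Insert (29) into (28) and drop the indices $hj$. We get
$$
\dot u=\beta\rho_j\frac x{1+x}+\mathfrak r,\qquad\dot a=\beta\rho_j\frac{xu}{(1+x)^2}+\mathfrak r. \tag{30}
$$
Thus $a+x-u^2/2$ has a derivative of type $\mathfrak r$, and it remains negligible. Since $x\le1$, this gives $u^2\le2\log N+3$.

By (17) and (H3), $\Psi(u)=\tilde O(\lambda)$, so $u\ge1$. Also $1/(\beta x)=\tau/M(u)=\tilde O(G)$. Equation (30) and Lemma 11 now give
$$
\dot\tau=-\rho_j+O(x)+G\mathfrak r=-\rho_j+G\mathfrak r,
$$
where we used $\int x=\tilde O(1/\beta)=G\mathfrak n$.

Rescale time by $\sigma=(t'-t_\star)/G$, and put $\hat\sigma_h=(t_h-t_\star)/G$. Let $\hat{\mathcal C}_j$ be the clocks given by (2) with $G$ and $\hat\sigma_h$ in place of $g$ and $\sigma_h$. Integrating from (8) shows that, while $h$ is free,
$$
\tau_{hj}/G=-\chi_{hj}-\hat{\mathcal C}_j(\sigma)+o(1). \tag{31}
$$

**(d) Identification of the race.** It suffices to argue along subsequences. So assume that $(t-t_\star)/G\to\sigma^\dagger$ and $\hat\sigma_h\to\tilde\sigma_h$, with limits in $(-\infty,\infty]$. By dominated convergence, $\hat{\mathcal C}_j$ converges locally uniformly to the clock $\tilde{\mathcal C}_j$ given by (2) with $g$ and $(\tilde\sigma_h)$.

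We always have $\tau_{hj}>0$, and at a locking time $\tau_{h\varphi(h)}=O(1/\beta)=o(G)$. So (31) implies:

- **(P1)** $\tilde{\mathcal C}_j(\sigma)\le-\chi_{hj}$ for all $j$ and all $\sigma<\tilde\sigma_h\wedge\sigma^\dagger$.
- **(P2)** If $\tilde\sigma_h<\infty$, then $\varphi(h)\neq0$ and $\tilde{\mathcal C}_{\varphi(h)}(\tilde\sigma_h)=-\chi_{h\varphi(h)}$.

We claim that
$$
\tilde\sigma_h\wedge\sigma^\dagger=\sigma_h\wedge\sigma^\dagger\qquad\text{for all }h. \tag{32}
$$
If not, choose a violating head for which $\underline\sigma=\tilde\sigma_h\wedge\sigma_h$ is smallest. Then $\underline\sigma<\sigma^\dagger$, and $\tilde{\mathcal C}=\mathcal C$ up to time $\underline\sigma$.

If $\tilde\sigma_h<\sigma_h$, then (P2) makes $h$ lock in the race by time $\underline\sigma$, a contradiction.

If $\sigma_h<\tilde\sigma_h$, then $\tilde{\mathcal C}_{\varphi(h)}(\underline\sigma)=-\chi_{h\varphi(h)}$. This clock is strictly increasing just after $\underline\sigma$. That is clear for $g<\infty$, and it holds for $g=\infty$ because no other head is assigned to $\varphi(h)$. This contradicts (P1) and proves (32).

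If $\varphi(h)\neq0$, then (32) shows that the free period of $h$ lasts $O(G)$. Moreover,
$$
\rho_{\varphi(h)}\ge c_0\quad\text{on the free period of }h. \tag{33}
$$
Indeed, this period has bounded length when $g<\infty$, and $\rho_{\varphi(h)}=1$ on it when $g=\infty$.

If $\varphi(h)=0$, Proposition 1 shows that $g>0$ and that every location is covered. In this case $\Delta=(1+G)\log d$, so the free period lasts $O(G\log d)$. If in addition $\sigma^\dagger=\infty$, then $\hat{\mathcal C}_j\to\mathcal C_j$ uniformly on $\mathbb R$, because all the speeds decay exponentially at a uniform rate.

In every case, $\hat{\mathcal C}_j-\mathcal C_j\to0$ uniformly on the free period of $h$. By (31) and item 5 of Proposition 1, on that period
$$
\tau_{hj}=O(G)\ \text{ for all }j,\qquad\tau_{hj}\ge c_0G\ \text{ and }\ x_{hj}=O\Big(\frac1{\beta G}\Big)\ \text{ for }j\ne\varphi(h). \tag{34}
$$

Integrating (30) gives $\int\beta\rho_jx_{hj}=O(\sqrt{\log d})$ over the free period. By (29), free heads therefore contribute $O(\sqrt{\log d})$ to $\int\kappa$. Using (33) for $j=\varphi(h)$ and (34) for the other locations, we also get $\int\Omega_h=O(\log d/\beta)$ over the free period. Thus (H3) is strict.

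**(e) Locked heads.** Fix a locked head $h$ and put $j=\varphi(h)$. Abbreviate $x=x_{hj}$, $p=p_{hj}$ and $\theta=\theta_h(t')$, for $t'\in[t_h,t]$. By (33),
$$
c_0e^{-H(t'-t_h)}\le\rho_j(t')\le e^{-(t'-t_h)} .
$$
Since $p\in[1/4,1]$, the integral $q=\int_{t_h}^{t'}p\rho_j$ satisfies $q\asymp\theta$.

The error in (29) and the weights $p_{hi}$, $i\ne j$, are negligible both pointwise and in $L^1$. Their integrals over $[t_h,t']$ are therefore $\mathfrak n\theta$. In particular $\int_{t_h}^{t'}\|r_j\|=O(\theta)$, and (28) gives
$$
\beta w_h(t')=\beta w_h(t_h)+\beta q\,v_j^\star+\mathfrak n\,(1+\beta\theta). \tag{35}
$$
Hence $\beta\|w_h\|=O(\sqrt{\log d}+\beta\theta)$. Let $Q=\frac{\beta^2}2\big(\|w_h(t')\|^2-\|w_h(t_h)\|^2\big)$. Since $u_{hj}(t_h)\ge0$, equation (35) gives
$$
c_0\beta^2\theta^2-\mathfrak n\ \le\ Q\ \le\ \tilde O\big((1+\beta\theta)^2\big). \tag{36}
$$

We next show that $x$ grows with $Q$. Put $\psi=\beta^2\sum_ip_{hi}r_i^\top w_h$. By (26) and (27), the terms with $i\neq j$ are of type $\mathfrak r$. So $\psi=\beta^2p\,r_j^\top w_h+\mathfrak r$, and $\int_{t_h}^{t'}|\psi|=\tilde O((1+\beta\theta)^2)$. Equation (28) now reads
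$$
\dot Q=\psi+\beta\|w_h\|\,\mathfrak r,\qquad\dot a_{hj}=(1-p)\psi+\mathfrak r,\qquad\dot a_{hi}=-p_{hi}\psi+\mathfrak r\quad(i\ne j). \tag{37}
$$
We have $(1+x)(1-p)=1+O(\eta)$, and $(1+x)\dot a_{hj}$ is the derivative of $\log x+x$. Integrating from $x(t_h)=1$ gives
$$
\log x+x-1=Q+\mathfrak n\Big((1+\beta\theta)^2+\sup_{[t_h,t']}x\Big).
$$
Because $x\ge1/2$ and $\theta$ is nondecreasing, the upper bound in (36) implies $\sup_{[t_h,t']}x=\tilde O((1+\beta\theta)^2)$. The lower bound in (36) then gives $\log x+x-1\ge c_0\beta^2\theta^2-\mathfrak n$, with a smaller $c_0$. Therefore
$$
x\ge1-\mathfrak n,\qquad z_h\le\frac C{(1+\beta\theta)^2},\qquad\beta^2z_h\|w_h\|^2=O(\log d). \tag{38}
$$
Thus (H4) is strict.

By (38), $\int\beta z_h\|r_j\|=O(1)$ over the locked period. With (26), this shows that locked heads contribute $O(1)$ to $\int\kappa$. Hence
$$
\int_0^t\kappa=O(\sqrt{\log d}). \tag{39}
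$$
For $i\ne j$, equations (37) and (38) give
$$
|\dot a_{hi}|\le\tilde O(\eta)\frac{\beta\|r_j\|}{1+\beta\theta}+\mathfrak r=\mathfrak r .
$$
So the bound $x_{hi}=O(1/(\beta G))$ in (34) persists after locking.

Finally, $1-p\le2z_h$, so (35) and (38) give
$$
w_h(t')=\Big(\int_{t_h}^{t'}\rho_j\Big)v_j^\star+\mathfrak n,\qquad\|w_h\|\le1+\mathfrak n. \tag{40}
$$

**(f) The other value coordinates.** Heads with $\varphi(h)=0$ remain free, so (c) bounds their coordinates $u_{hi}$. For the other heads, fix $i\ne j$ and let $\mathbf u=(u_{hi})_{h:\varphi(h)=j}$ and $\mathbf p=(p_{hj})_{h:\varphi(h)=j}$. Then
$$
\beta r_j^\top v_i^\star=-\mathbf p^\top\mathbf u-\sum_{h:\varphi(h)\ne j}p_{hj}u_{hi}.
$$
The last sum is of type $\mathfrak r$ by (26), since $u_{hi}=\tilde O(1)$ for free heads and $u_{hi}=O(\beta)$ for locked heads.

If $\varphi(h)=j$ and $i'\ne j$, then $\beta p_{hi'}\|r_{i'}\|\le2\kappa$. So (28) gives
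$$
\dot{\mathbf u}=-\mathbf p\mathbf p^\top\mathbf u+O(\kappa)+\mathfrak r .
$$
The first term cannot increase $\|\mathbf u\|$. Proposition 7 and (39) then give $\|\mathbf u\|=O(\sqrt{\log d})$. Thus (H2) is strict.

**(g) Closing the argument.** Parts (c) and (e) give $a_{hj}=O(\log d)$. Together with (25), (39) and Proposition 7, this verifies the hypotheses of Lemma 6. That lemma, part (c), (38) and (40) show that (H1) is strict.

Hence $t=t_\star+\Delta$. Since $\Delta/G\to\infty$, we have $\sigma^\dagger=\infty$, and (32) gives $\hat\sigma_h\to\sigma_h$. The remaining claims follow from (H2), (29), part (c), (38) and (40). ∎

### B.6 Proof of Corollary 4

We first check that the proof of Theorem 2 applies to any absolutely continuous path with the same initialization that satisfies
$$
\Big\|\dot\vartheta+\frac1{2\gamma^2}\nabla\mathcal R(\vartheta)\Big\|\le d^{-3} \tag{41}
$$
for as long as it is admissible and $t\le d$. Note that $t_\star+\Delta\le d$. The perturbation has four effects.

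- It changes $\dot u_{hj}$ and $\dot a_{hj}$ by at most $\beta d^{-3}$. This is absorbed by $\beta x_{hj}/\mu$ in (20) and by $\mathfrak r$ in (28).
- It changes $\dot\Xi$ by $\tilde O(\mu d^{-3})$, which is absorbed in (6).
- It adds at most $d^{-2}$ to the displacement of the keys in Lemma 6.
- It lets the risk increase at rate $O(d^{-6})$, which does not affect Step 4.

Now consider the convex set where all $\|k_h\|$ and $\|v_h\|$ are at most $3$. On this set, the first two derivatives of the one-sample loss are bounded by $1+|\xi|$ times a polynomial of fixed degree in $\max_\ell\|X_\ell\|$. So there is an absolute constant $C_1\ge1$ such that, for large $d$, both the second moment of a one-sample gradient and the Lipschitz constant of $\nabla\mathcal R$ are at most $d^{C_1}$.

Take $C_0=2C_1+10$. By Chebyshev's inequality and a union bound over $O(d^{C_0+1})$ steps, with probability tending to one every batch gradient evaluated in this set is within $d^{-4}$ of its mean. The discretization error is then $O(\alpha d^{2C_1})=O(d^{-10})$. Hence (41) holds. ∎

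## C Technical results

For a square-integrable vector-valued function $B$ of $(U_\ell)_{\ell\le L}$, let $B_{(n)}$ be its component of Hermite degree $n$. Define
$$
\langle B,B'\rangle=\sum_{n\ge0}\frac1{n+1}\,\mathbb E\big[B_{(n)}^\top B'_{(n)}\big].
$$
The next lemma is the classical Gaussian covariance identity.

**Lemma 9.** This form is positive semidefinite, and it is invariant when the same orthogonal map is applied to every $U_\ell$. It satisfies
$$
\big|\langle B,B'\rangle-(\mathbb EB)^\top\mathbb EB'\big|\le\|B-\mathbb EB\|_{L^2}\,\|B'-\mathbb EB'\|_{L^2}.
$$
If $f$ is smooth and its gradient has polynomial growth, then
$$
\mathbb Ef^2=(\mathbb Ef)^2+\sum_\ell\gamma_\ell^2\langle\nabla_{U_\ell}f,\nabla_{U_\ell}f\rangle .
$$

*Proof.* The first three statements follow from the orthogonality and rotation invariance of the Hermite decomposition, and from Cauchy–Schwarz. For the last one, $\nabla f_{(n)}$ has degree $n-1$, and $\sum_\ell\gamma_\ell^2\,\mathbb E\|\nabla_{U_\ell}f_{(n)}\|^2=n\,\mathbb Ef_{(n)}^2$. ∎

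**Lemma 10.** Suppose $\|k_h\|\le2$, and let $W=\lambda\max_\ell|U_\ell^\top k_h|$.

1. We have $W=\tilde O(\lambda)$, and $\mathbb Ee^{qW}=O(1)$ for each fixed $q>0$. Also $e^{-2W}\le P_{h\ell}/p_{h\ell}\le e^{2W}$.
2. Any derivative of $P_{h\ell}$ of order one, two or three with respect to the logits, in directions of sup norm at most one, is bounded by $CP_{h\ell}(1-P_{h\ell})\le Ce^{4W}\omega_{h\ell}$.
3. We have $P_{h\ell}=p_{h\ell}+\tilde O(\lambda\omega_{h\ell})$ and $\mathbb EP_{h\ell}=p_{h\ell}+\tilde O(\lambda^2\omega_{h\ell})$. The same two estimates hold for $S_{h\ell}[e_j]$, with main term $p_{h\ell}(\mathbf 1_{\ell=j}-p_{hj})$.

*Proof.* The variable $W/\lambda$ is the largest absolute value of $L\le d$ centered Gaussians of bounded variance. So its $L^q$ norms are $O(\sqrt{\log d})$, and Jensen's inequality gives $\mathbb Ee^{qW}\le(CL)^{q\lambda}=O(1)$. Each logit is within $W$ of its mean, which completes item 1.

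For item 2, differentiate the formula for $S_{h\ell}[y]$. Each derivative is a sum over $\ell'\ne\ell$ of $P_{h\ell}P_{h\ell'}$ times a bounded factor.

Item 3 follows from Taylor's formula around the mean logits. The bound of item 2 holds along the whole segment, and the linear term is centered. ∎

**Lemma 11.** We have $M'(u)=uM(u)-1$. On $[-1,\infty)$, the functions $M$, $M'$, $M''$ and $uM$ are bounded, and $M(u)\asymp1/(2+u)$.

*Proof.* The identity follows by differentiation. The bounds follow from $M(u)=\int_0^\infty e^{-uy-y^2/2}dy$. ∎

## D Further discussion of related models

**Single-location models.** Duranthon et al. (2025) show that one softmax head can represent the Bayes predictor, and they leave convergence from outside the invariant manifold open. Pantea and Dieuleveut (2026) prove convergence on such a manifold for axial attention. Sagitova et al. (2026) and Catteau et al. (2026) study several heads that retrieve one token from a sequence of fixed length. Their specialization transitions occur in training time and in sample size, and the latter is derived by the replica method. The transition found here occurs in the context length and concerns the allocation of heads among several tokens.

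**Dynamics of attention.** Zucchet et al. (2025) identified the feedback between attention and values that ends the initial plateau. Yüksel et al. (2026) derive a system closely related to (28), for position-only attention and features of distinct strengths. They analyze its stages from near-symmetric initial conditions. Chen et al. (2024) prove that heads divide up tasks in in-context regression, under a structured initialization. Here the positions are latent, the strengths are equal, and the assignment is a random outcome of training.

**Selection mechanisms.** The two extreme outcomes of the race have appeared in other models. Greedy selection of initial correlations was established for multi-spiked tensor PCA by Ben Arous et al. (2024) and for shallow networks by Ren et al. (2025). Independent choices, with a logarithmic overparameterization cost, appear in Şimşek et al. (2024). Theorem 2 shows that one attention layer with one loss produces both outcomes, that $L/\sqrt d$ decides between them, and that the race describes the intermediate regime.
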